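# Conditional Uncorrelation and the Comparison Cost of Non-approximate Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ predictors and a responsor, non-approximate subset selection finds the $k$ predictors with the smallest conditional uncorrelation. Wang et al. made each candidate subset cheap to score, but their method still compares all $\binom nk$ candidates. All the scores are functions of only $O(n^2)$ correlation coefficients, so one might expect most comparisons to be redundant. We prove unconditionally that a nearly exhaustive number is needed. Every method that learns about the data by comparing the scores of subsets, of any sizes, needs at least $\lfloor n/k\rfloor^k/(4kn^2)-1$ comparisons. For fixed $k$ this is $\Omega(n^{k-2})$. For $k=3$, with comparisons among subsets of at most three predictors, the optimum is exactly $\binom n3-1$. Up to a constant factor, both bounds hold for randomized methods, even when one subset fits almost perfectly and all other candidates explain almost nothing.

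**Key words:** conditional uncorrelation, subset selection, sparse regression, comparison complexity, lower bound.

## 1. INTRODUCTION

Exact subset selection has long been carried out by scoring subsets and comparing the scores. Furnival and Wilson [2] reduced the work per regression to a few operations. Their branch-and-bound method, like that of Narendra and Fukunaga [3], discards all subsets of a set that scores worse than a known candidate.

Consider centered $d$-dimensional predictors $x_1,\dots,x_n$ and a centered responsor $y\ne0$. For $U\subseteq\{1,\dots,n\}$, let $D(y|U)$ be the squared distance from $y$ to the span of the $x_i$, $i\in U$. Wang et al. [1] score $U$ by its conditional uncorrelation,

$$
\omega^2(y|U)=\frac{D(y|U)}{\|y\|^2}=\frac{\det \mathbf R_{U,y}}{\det \mathbf R_U}. \tag{1}
$$

Here $\mathbf R_U$ and $\mathbf R_{U,y}$ are the correlation matrices of the selected predictors without and with $y$. We use the middle expression when these predictors are dependent. The method of [1] costs about $k^3/6+mk^2/2$ multiplications per candidate for $m$ responsors. The remaining cost is the number of candidates, and we ask how far it can be reduced.

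Earlier arguments against such a reduction fall into two categories. Those in the first are conditional bounds on running time. They rest on conjectures about affine degeneracy [4, 5], or about weighted cliques and lattices [6]. The weighted clique hypothesis has since been refuted [7].

The second category goes back to Cover and Van Campenhout [8], who argue that exhaustive search is necessary because every ranking compatible with inclusion can occur. This route is not available for regression on $n$ scalar predictors. By Eq. (1), a comparison of two $k$-subsets is the sign of a polynomial of degree $O(k)$ in $\binom{n+1}2$ variables. Warren's bound [9] therefore leaves only $2^{O(kn^2\log n)}$ of the $\binom nk!$ strict rankings.

A small number of parameters can make comparisons very powerful. For uncorrelated predictors, $1-\omega^2$ is additive in $U$. Additive objectives can be optimized with $\tilde O(n^2)$ comparisons for every $k$ [11], using the inference method of Kane, Lovett and Moran [10].

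In this paper we show that correlated predictors admit no such shortcut. We construct a large family of data sets, each with a different best subset, on which all comparisons not involving that subset have the same outcome. This gives the bound $\Omega(n^{k-2})$ (Theorem 1). A second construction hides every triple and shows that the scan is exactly optimal for $k=3$ (Theorem 2). We know of no earlier unconditional bound for this model whose exponent grows with $k$.

Changing one subset while preserving all other answers is the adversary idea of Erickson and Seidel [12]. They preserve the signs of determinants, whereas we must preserve the relative order of all the ratios in Eq. (1). We also use the modular parabola of Erdős (see [13]).

## 2. HIDDEN SUBSETS

Let $\mathcal Q$ be either the class $\mathcal Q_{\rm all}$ of all subsets or the class $\mathcal Q_k$ of subsets with at most $k$ elements. A *comparison method on $\mathcal Q$* adaptively chooses $U,V\in\mathcal Q$ and learns whether $\omega(y|U)$ is smaller than, equal to, or larger than $\omega(y|V)$. It finally outputs a $k$-subset. It has no other access to the data, and all its other computation is free.

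The scan of [1], with its scoring routine as the source of answers, is such a method on $\mathcal Q_k$. Stepwise selection and branch-and-bound by residual sums of squares are such methods on $\mathcal Q_{\rm all}$.

Vectors spanning $r$ dimensions can be placed isometrically among the centered vectors of $\mathbb R^d$ whenever $d\ge r+1$. We may therefore build data sets in any Euclidean space.

Fix $0<\delta<1/2$. We call a family $\mathcal F$ of $k$-subsets *hidden in $\mathcal Q$* if there are data sets $I_S$, $S\in\mathcal F$, with the following properties.

- **(H1)** In $I_S$ we have $\omega^2(y|S)\le\delta$, and $\omega^2(y|U)\ge1-\delta$ for every other $U$ with $|U|\le k$.
- **(H2)** Any two distinct $U,V\in\mathcal Q$ have a *default answer*, which is the outcome of their comparison in every $I_S$ with $S\ne U,V$.
- **(H3)** The default answer for two members of $\mathcal F$ is not a tie.

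**Lemma 1.** Let $\mathcal F$ be hidden in $\mathcal Q$. Suppose a method on $\mathcal Q$ makes at most $T$ comparisons and outputs $S$ on each $I_S$ with probability at least $\alpha$. Then $T\ge\alpha|\mathcal F|-1$.

*Proof.* The default answer for $U,V$ can be wrong only in $I_U$ or $I_V$. If both data sets exist, the default answer favors one of the two subsets by (H3), and it is correct in that subset's data set by (H1). So each default answer is wrong for at most one $S$.

Fix the random choices and give default answers to the first $T$ comparisons. For all but at most $T$ choices of $S$, this is the true run on $I_S$. Its output is correct for at most one of them. Hence the method succeeds on at most $T+1$ data sets. Averaging over the random choices gives the claim. ∎

Applying the Cauchy–Schwarz inequality to the residual of $y$ gives

$$
\frac1{D(y|U)}=\min\bigl\{\|\xi\|^2:\ \langle\xi,y\rangle=1,\ \langle\xi,x_i\rangle=0\ \text{for } i\in U\bigr\}, \tag{2}
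$$

where both sides are infinite if $y$ lies in the span.

**Lemma 2.** Multiply the component of every predictor along $y$ by $\theta>0$. Then $1/\omega^2(y|U)-1$ is multiplied by $\theta^2$ for every $U$. In particular, all comparisons are preserved, zero scores stay zero, and positive scores tend to $1$ as $\theta\to0$.

*Proof.* Assume $\|y\|=1$ and write $x_i=t_iy+x_i^\perp$. By Eq. (2), $1/\omega^2-1$ is the least squared norm of a vector $\xi\perp y$ with $\langle\xi,x_i^\perp\rangle=-t_i$ for $i\in U$. This quantity is homogeneous of degree two in the $t_i$. ∎

## 3. CONSTRUCTION OF HIDDEN FAMILIES

### 3.1 The Predictors

Let $2\le k\le n$. Split $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_k$, each of size at least $\lfloor n/k\rfloor$. A *transversal* contains exactly one index from each block. Take a prime $P$ with $2n<P<4n$ and put

$$q_i=(i,\ i^2\bmod P)\in\mathbb R^2 .$$

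A *chord* is a difference $q_i-q_{i'}$ with $i\ne i'$ in the same block. Since

$$\det(q_i-q_{i'},\,q_j-q_{j'})\equiv(i-i')(j-j')(j+j'-i-i')\pmod P,$$

we have the first two of the following properties. The third is immediate.

- **(A1)** Chords of different blocks are not parallel.
- **(A2)** No three points of one block are collinear.
- **(A3)** No chord is a multiple of $h=(0,1)$.

Consider the sum of the $q_i$ over a transversal. Its first coordinate has at most $n$ possible values and its second has at most $4kn$. Subtract the most frequent sum from every point of $B_k$, which changes no chord. Let $\mathcal F$ be the family of transversals whose sum is now zero. Then

$$
|\mathcal F|\ge\frac{\lfloor n/k\rfloor^k}{4kn^2}. \tag{3}
$$

Let $E=\mathbb R^{k-1}\times\mathbb R^2$, and regard $\mathbb R^2$ as its second factor. Let $p_1,\dots,p_{k-1}$ be the standard basis of $\mathbb R^{k-1}$, and let $p_k=-p_1-\dots-p_{k-1}$. Define

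$$x_i=(p_t,q_i)\qquad(i\in B_t),$$

and let $W_U$ be the span of the $x_i$, $i\in U$.

Call $U$ *stable* if $\dim W_U$ is unchanged by all sufficiently small changes of the points $q_i$. Call $C$ *critical* if it meets every block, has $k$ or $k+1$ elements, and its predictors are linearly dependent.

**Lemma 3.** Every non-critical set is stable. The critical sets of size $k$ are the members of $\mathcal F$. A critical set $C$ satisfies $\dim W_C=|C|-1$ and $h\notin W_C$. Its linear relation $\sum_{i\in C}\lambda_ix_i=0$ can be normalized so that the $\lambda_i$ sum to $1$ in each block.

*Proof.* A combination of predictors lies in $\mathbb R^2$ exactly when its coefficients have the same sum in every block. Hence $W_U\cap\mathbb R^2$ is generated by the chords within $U$ and, if $U$ meets every block, the sum of one transversal in $U$. If $U$ meets $r$ blocks, then

$$\dim W_U=\min(r,k-1)+\dim(W_U\cap\mathbb R^2).$$

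Suppose $U$ has three indices in one block, or two indices in each of two blocks. Then it has two independent chords by (A1) and (A2), so it is stable.

Otherwise we need at most one chord and at most one transversal sum as generators. They are independent unless $U$ is critical, and independent generators stay independent under small changes. A transversal is critical exactly when its sum is zero.

For critical $C$, the space $W_C\cap\mathbb R^2$ is zero if $|C|=k$, and is the line of the chord if $|C|=k+1$. This gives the dimension, and (A3) gives $h\notin W_C$. Finally, a nonzero relation whose block sums vanish would make a chord zero. ∎

The next lemma is the main point of the construction. For each $S\in\mathcal F$ it gives a perturbation that preserves the relation of $S$ and breaks every other critical relation with the same sign.

**Lemma 4.** Let $S=\{s_1,\dots,s_k\}\in\mathcal F$ with $s_t\in B_t$, and put

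$$g_i=\|q_i-q_{s_t}\|\qquad(i\in B_t).$$

Let $C$ be critical, with normalized relation $\lambda$. If $C\supseteq S$, then $\lambda$ is the indicator of $S$. Otherwise $\sum_{i\in C}\lambda_ig_i>0$.

*Proof.* The first claim follows from the uniqueness of the relation. Suppose $C\not\supseteq S$, and put $v_i=q_i-q_{s_t}$ for $i\in B_t$. The block sums of $\lambda$ are $1$ and $\sum_tq_{s_t}=0$, so $\sum_i\lambda_iv_i=0$.

If no $\lambda_i$ is negative, then $\sum_i\lambda_ig_i\ge0$. Equality would put the support of $\lambda$ inside $S$. This support meets every block, so it would equal $S$, a contradiction.

Otherwise exactly one coefficient $\lambda_j$ is negative, and the block of $j$ contains a second index $i\in C$. We have

$$|\lambda_j|\,v_j=\sum_{l\in C\setminus\{j\}}\lambda_lv_l ,$$

with positive coefficients on the right. The triangle inequality gives $\sum_l\lambda_lg_l\ge0$.

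Suppose equality holds. Then every nonzero $v_l$ on the right is a positive multiple of $v_j$. A nonzero $v_l$ is a chord of its block, so (A1) forces $v_l=0$ for $l\ne i,j$. Thus $|\lambda_j|v_j=\lambda_iv_i$. Since $v_i\ne v_j$, both are nonzero. They are parallel, which contradicts (A2). ∎

### 3.2 The Responsor and the Perturbation

Put $\overline W_U=W_U$ for non-critical $U$, and $\overline W_C=W_C+\mathbb Rh$ for critical $C$. A critical set of size $k+1$ has $\overline W_C=E$.

For $C\in\mathcal F$, the space $\overline W_C$ has dimension $k$ and meets $\mathbb R^2$ in $\mathbb Rh$. By (A3) it contains no $x_j$ with $j\notin C$. Proper subsets of $C$ are non-critical and span smaller spaces. Consequently,

$$
C\in\mathcal F,\quad U\ne C\quad\Longrightarrow\quad\overline W_U\ne\overline W_C. \tag{4}
$$

We now choose one responsor $y\in E$ for all the data sets. For $S\in\mathcal F$ we have the direct sum $E=W_S\oplus\mathbb R^2$. Let $h_S$ be the second component of $y$ in this sum. For critical $C$, let $r_C$ be the component of $y$ orthogonal to $W_C$. We require two conditions.

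- **(Y1)** $\langle r_C,h\rangle>0$ and $\langle r_C,h_S\rangle>0$ for all critical $C$ and all $S\in\mathcal F$.
- **(Y2)** Distinct subspaces among $E$, the $W_U$ and the $\overline W_U$ are at distinct distances from $y$.

At $y=h$ we have $h_S=h$ and $\langle r_C,h\rangle=\|r_C\|^2>0$. So (Y1) holds in a neighborhood of $h$. Condition (Y2) excludes only the zeros of finitely many nonzero quadratic forms. Hence a suitable $y$ exists.

**Lemma 5.** The family $\mathcal F$ is hidden in $\mathcal Q_{\rm all}$ by data sets in $E$, with $\omega(y|S)=0$ in $I_S$.

*Proof.* Fix $S\in\mathcal F$ and take $g$ from Lemma 4. For small $\varepsilon>0$ put

$$x_i'=x_i+\varepsilon g_ih\quad(i\ne s_k),\qquad x'_{s_k}=x_{s_k}+\varepsilon^2h_S .$$

Only the points $q_i$ have changed. Write $W'_U$ and $D'(U)$ for the new spans and their squared distances from $y$. All limits below are taken as $\varepsilon\to0$.

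*Limits of the spans.* For every critical $C$, Lemma 4 gives

$$
\sum_{i\in C}\lambda_ix_i'=\kappa f,\qquad \kappa>0,\quad\kappa\to0,\quad f\to f_0\in\{h,h_S\}. \tag{5}
$$

Indeed, if $C\supseteq S$, take $\kappa=\varepsilon^2$ and $f=h_S$. Otherwise take $\kappa=\varepsilon\sum_i\lambda_ig_i$, so that $f=h+O(\varepsilon)$.

By (Y1), $f_0\notin W_C$. Replacing one $x_j'$ with $\lambda_j\ne0$ by $f$ shows that $W'_C\to W_C+\mathbb Rf_0$. For stable $U$ we have $W'_U\to W_U$. Therefore

$$
W'_U\to\overline W_U\qquad\text{for all }U\ne S. \tag{6}
$$

On the other hand, $W'_S=W_S+\mathbb Rh_S$ contains $y$. Thus $D'(S)=0$. By (Y2) and Eq. (6), every other set with at most $k$ elements has $D'(U)>0$ for small $\varepsilon$.

It remains to compare distinct sets $U,V\ne S$. There are four cases, and the case does not depend on $S$.

*Case 1: $\overline W_U\ne\overline W_V$.* By (Y2) and Eq. (6), the outcome is strict and independent of $S$. By Eq. (4), this case includes every comparison involving a member of $\mathcal F$, which gives (H3).

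*Case 2: $\overline W_U=\overline W_V=E$.* Then $D'(U)=D'(V)=0$ for small $\varepsilon$.

In the two remaining cases, $U$ and $V$ are non-critical and $W_U=W_V=W_C$, where $C=U\cup V$.

*Case 3: $C$ is non-critical.* All three sets are stable. So $W'_U$ and $W'_V$ are subspaces of $W'_C$ of the same dimension as $W'_C$, and the outcome is a tie.

*Case 4: $C$ is critical.* The proper subsets $U$ and $V$ span a space of dimension $|C|-1$. Hence both index bases, $U=J\cup\{i\}$ and $V=J\cup\{j\}$, with $J=C\setminus\{i,j\}$ and $\lambda_i,\lambda_j\ne0$.

Let $\Pi$ be the orthogonal projection onto $(W'_J)^\perp$. It converges to the projection $\Pi_0$ onto $W_J^\perp$. Put $z=\lambda_i\Pi x'_i$, so that $z\to z_0=\lambda_i\Pi_0x_i\ne0$. Eq. (5) gives $-\lambda_j\Pi x_j'=z-\kappa\Pi f$. With $G(z)=\langle y,z\rangle^2/\|z\|^2$, we obtain

$$D'(U)=D'(J)-G(z),\qquad D'(V)=D'(J)-G(z-\kappa\Pi f).$$

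Let $\beta=\langle y,z_0\rangle/\|z_0\|^2$. Then $\nabla G(z_0)=2\beta(y-\beta z_0)$ and $\Pi_0(y-\beta z_0)=r_C$. By the mean value theorem,

$$
\frac{D'(V)-D'(U)}{\kappa}\longrightarrow2\beta\,\langle r_C,f_0\rangle . \tag{7}
$$

The number $\beta$ does not depend on $S$. It is nonzero, because $W_J$ and $W_U$ are at different distances from $y$. The last factor is positive by (Y1). So the outcome is again independent of $S$.

There are finitely many triples $S,U,V$, so one small $\varepsilon$ works for all of them. This proves (H2). Lemma 2 with small $\theta$ then gives (H1) without changing any comparison. ∎

### 3.3 Linearly Independent Predictors

The determinant formula in [1] assumes that the selected predictors are independent. For comparisons in $\mathcal Q_k$ we can make all $n$ predictors independent.

**Lemma 6.** The family $\mathcal F$ is hidden in $\mathcal Q_k$ by data sets with linearly independent predictors.

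*Proof.* Take orthonormal vectors $e_1,\dots,e_n$ orthogonal to $E$, and put $x_i''=x_i'+\sqrt{\eta\tau_i}\,e_i$ with $\eta,\tau_i>0$. Let $M'_U=\sum_{i\in U}x_i'x_i'^{T}/\tau_i$. The new squared residual is that of ridge regression:

$$
D''(U)=\eta\,y^T(M'_U+\eta I)^{-1}y=D'(U)+\eta\,y^T(M'_U)^+y+O(\eta^2), \tag{8}
$$

where $+$ denotes the pseudoinverse. For small $\eta$, strict comparisons are preserved.

Ties within $\mathcal Q_k\setminus\{S\}$ arise only in Case 3. There $U$ and $V$ are stable and $W_U=W_V$. The pseudoinverse is continuous at constant rank, so as $\varepsilon\to0$,

$$y^T(M'_U)^+y\longrightarrow N_U(\tau)=y^T\Bigl(\sum_{i\in U}x_ix_i^T/\tau_i\Bigr)^+y .$$

This is a rational function of $\tau$ that does not depend on $S$.

We claim that $N_U$ and $N_V$ are different functions. By symmetry, assume there is an $i\in U\setminus V$. Extend $x_i$ to a basis of $W_U$ indexed by $B\subseteq U$, and write the projection of $y$ onto $W_U$ as $\sum_{j\in B}\beta_jx_j$. Condition (Y2), applied to $B$ and $B\setminus\{i\}$, gives $\beta_i\ne0$. When $\tau_j\to\infty$ for all $j\in U\setminus B$, we have $N_U\to\sum_{j\in B}\tau_j\beta_j^2$. So $N_U$ depends on $\tau_i$, whereas $N_V$ does not.

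Choose $\tau$ with $N_U(\tau)\ne N_V(\tau)$ for all such pairs, and then choose $\varepsilon$ small. Choose $\theta$ so that Lemma 2 takes all positive scores $\omega^2$ of the predictors $x'$ above $1-\delta$. Finally choose $\eta$ small, and apply Lemma 2 with this $\theta$ to the predictors $x''$. By Eq. (8), every tie is broken independently of $S$, and (H1) holds by continuity. ∎

### 3.4 All Triples

For $k=3$ we can hide every candidate. Put $w(U)=\sum_{i\in U}2^i$. Call a vector $v$ *regular* on a class of subsets if $D(v|U)$ strictly decreases as $w(U)$ increases within that class.

We will use the following fact. Suppose $x=u+Lf$, where the unit vector $f$ is orthogonal to $u$, to $v$ and to the predictors in $U$. Then adding $x$ to these predictors lowers $D(v|U)$ by at most $\|u\|^2\|v\|^2/L^2$, which vanishes as $L\to\infty$.

**Lemma 7.** For every triple $S$ there is a data set with linearly independent predictors that satisfies (H1) and whose responsor is regular on $\mathcal Q_3\setminus\{S\}$. Hence the family of all triples is hidden in $\mathcal Q_3$.

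*Proof.* Let $S=\{a,b,c\}$ with $a<b<c$. Take orthonormal vectors $e_1,\dots,e_n,f_1,f_2,f_3$ and put $\sigma_i=2^{-i/2}$. The constants $A,K,L>1$ are chosen sufficiently large, in this order.

*Step 1: indices below $b$.* Put

$$
x_i=\begin{cases}Af_1+\sigma_ie_i+2\sigma_ae_a,& i<a,\\ Af_1+\sigma_ie_i,& a\le i<b,\end{cases}
$$

and

$$
v=\Bigl(A+\frac{3\sigma_a^2}{A}\Bigr)f_1,\qquad z=x_a-v=\sigma_ae_a-\frac{3\sigma_a^2}{A}f_1 .
$$

For $U\subseteq[1,b)$ let $\ell=w(U\cap[1,a))$, so that $0\le\ell<2^a$. Eq. (2) gives

$$
\frac1{D(Af_1|U)}=A^{-2}+\begin{cases}w(U),&a\in U,\\[2pt] w(U)-\ell+\dfrac{\ell}{1+2^{2-a}\ell},&a\notin U.\end{cases}
$$

To see this, put $t=-\sigma_a\langle\xi,e_a\rangle$. The coordinates $e_1,\dots,e_a$ contribute $2^at^2+\ell(1-2t)^2$. Here $t=1$ if $a\in U$, and $t$ is free otherwise.

The last fraction increases strictly with $\ell$ and lies in $[0,\ell]$. So the whole expression increases strictly with $w(U)$. Thus $v$ is regular on all subsets of $[1,b)$, and $1/D(v|U)<2^b$ there.

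*Step 2: indices from $b$ to $c-1$.* Put

$$x_b=Kv+Lf_2,\qquad y_0=x_b+v,\qquad x_j=y_0+\sigma_je_j\quad(b<j<c),$$

and let $y_1=x_a+x_b=y_0+z$.

First, $y_0$ is regular on all subsets of $[1,c)$. For $U\subseteq[1,b)$ we have

$$D(y_0|U)=L^2+(K+1)^2D(v|U),\qquad \lim_{L\to\infty}D(y_0|U\cup\{b\})=D(v|U).$$

So $y_0$ is regular on the subsets of $[1,b]$, with $1/D<2^b$. By Eq. (2), each index $j\in(b,c)$ adds exactly $2^j$ to $1/D$, which preserves regularity.

Second, $y_1$ is regular on the subsets of $[1,c)$ with at most two elements, apart from $\{a,b\}$. For $U\subseteq[1,b)$ we have

$$D(y_1|U)=L^2+K^2D(v+x_a/K\,|\,U).$$

These values are correctly ordered for large $K$, and they tend to infinity with $L$.

For the remaining sets, subtract the predictor of largest index from $y_1$. Subtract it also from the other predictor if that one contains $Lf_2$. The fact stated before the lemma gives the following limits, where $b<j<c$.

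| $U$ | Limit of $D(y_1\vert U)$ as $L\to\infty$ | Further limit as $A\to\infty$ |
|---|---|---|
| $\{b\}$ | $\lVert x_a\rVert^2$ | $\infty$ |
| $\{i,b\}$, $i<b$, $i\ne a$ | $D(x_a\vert\{i\})$ | $2^{-a}+2^{-i}$ |
| $\{j\}$ | $\lVert z\rVert^2+2^{-j}$ | $2^{-a}+2^{-j}$ |
| $\{i,j\}$, $i\le b$ | $\lVert z\rVert^2+2^{-j}-\gamma_{ij}$ | $2^{-a}+2^{-j}$ |
| $\{i,j\}$, $b<i<j$ | $\lVert z\rVert^2+(2^i+2^j)^{-1}$ | $2^{-a}+(2^i+2^j)^{-1}$ |

In the fourth row,

$$
\gamma_{ij}=\frac{\langle z,x_i\rangle^2}{\|x_i\|^2}\quad(i<b),\qquad
\gamma_{bj}=\frac{\langle z-\sigma_je_j,\ v+\sigma_je_j\rangle^2}{\|v+\sigma_je_j\|^2}.
$$

The last column decreases with $w(U)$. Its only ties are among the sets in the third and fourth rows with the same $j$. It is therefore enough to check that $0<\gamma_{1j}<\dots<\gamma_{bj}$.

The inner product $\langle z,x_i\rangle$ equals $-\sigma_a^2$ for $i<a$, equals $-2\sigma_a^2$ for $i=a$, and equals $-3\sigma_a^2$ for $a<i<b$. Also, $\|x_i\|$ strictly decreases for $i<b$ and exceeds $A$. So $\gamma_{ij}$ is positive and strictly increasing for $i<b$, with $A^2\gamma_{ij}<9\sigma_a^4$. Finally,

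$$\lim_{A\to\infty}A^2\gamma_{bj}=(3\sigma_a^2+\sigma_j^2)^2>9\sigma_a^4 .$$

This proves the second claim. All the residuals in it are positive, whereas $D(y_1|\{a,b\})=0$.

*Step 3: the remaining indices.* Put

$$x_c=y_1+\eta f_3,\qquad x_i=e_i\quad(i>c),\qquad y=f_3+\zeta y_0+\theta\sum_{i>c}2^{i/2}e_i .$$

The predictors below $b$ are independent, and each later predictor brings in a new coordinate. So all $n$ are independent.

Let $\Gamma(U)=\|y\|^2-D(y|U)$. By orthogonality,

$$\Gamma(U)=\Gamma(U\cap[1,c])+\theta^2w(U\cap(c,n]).$$

For $U\subseteq[1,c)$ we have

$$
\Gamma(U)=\zeta^2\bigl(\|y_0\|^2-D(y_0|U)\bigr),\qquad
\lim_{\zeta\to0}\Gamma(U\cup\{c\})=\frac{\eta^2}{\eta^2+D(y_1|U)} .
$$

The last limit equals $1$ for $U=\{a,b\}$. Choose $\theta>0$ small. Then choose $\eta>0$ so that the limit is below $\theta^2$ for all other $U$ with $|U|\le2$. Finally choose $\zeta>0$ small.

By Step 2, $\Gamma$ increases strictly with $w$ on $\mathcal Q_3\setminus\{S\}$, and it is at most $2^{n+1}\theta^2$ there. Both $\Gamma(S)$ and $\|y\|^2$ can be made arbitrarily close to $1$, which gives (H1). The order given by $w$ supplies the default answers in (H2) and (H3). ∎

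## 4. COMPARISON COMPLEXITY ANALYSIS

### 4.1 Subset Selection with Arbitrary Sparsity

**Theorem 1.** Let $2\le k\le n$ and $d\ge k+2$. Suppose a comparison method on $\mathcal Q_{\rm all}$ finds a best $k$-subset with probability at least $\alpha$ on every data set. Then in the worst case it makes at least

$$\alpha\,\frac{\lfloor n/k\rfloor^k}{4kn^2}-1$$

comparisons. This holds even if one $k$-subset is promised to have $\omega^2\le\delta$ and all others $\omega^2\ge1-\delta$. For methods on $\mathcal Q_k$ and $d\ge n+2$, it also holds under the further promise that the predictors are linearly independent.

*Proof.* Combine Lemma 1 and Eq. (3) with Lemma 5 or Lemma 6. The data span at most $k+1$ dimensions in the first case and at most $n+1$ in the second. ∎

For fixed $k$ and $\alpha>0$, no comparison method saves more than a factor $O(n^2)$ over the scan. If $k\to\infty$ and $k=o(n)$, the bound is $\binom nk^{1-o(1)}$, so the scan has the optimal exponent. For $k=n/3$, the bound is $\Omega(3^{n/3}/n^3)$.

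### 4.2 Subset Selection with Three Predictors

The case $k=3$ is the first in which the number of candidates grows faster than the number of correlation coefficients.

**Theorem 2.** Let $k=3$ and $d\ge n+2$. The optimal worst-case number of comparisons for deterministic methods on $\mathcal Q_3$ is exactly $\binom n3-1$. Success probability $\alpha$ requires at least $\alpha\binom n3-1$ comparisons. The lower bounds hold under both promises of Theorem 1.

*Proof.* Lemmas 1 and 7 give the lower bounds, and the scan uses $\binom n3-1$ comparisons. ∎

Table 1 collects the bounds.

**Table 1.** Worst-case numbers of comparisons for deterministic methods.

| Subsets compared | Predictors | Lower bound | Scan in [1] |
|---|---|---|---|
| Any size | Rank at most $k+1$ | $\lfloor n/k\rfloor^k/(4kn^2)-1$ | $\binom nk-1$ |
| Size at most $k$ | Independent | $\lfloor n/k\rfloor^k/(4kn^2)-1$ | $\binom nk-1$ |
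| Size at most $k=3$ | Independent | $\binom n3-1$ | $\binom n3-1$ |

### 4.3 Discussion

The bounds also cover methods that read scores to a fixed precision, if each reading counts as one query. Suppose $\omega^2(y|U)$ is rounded to the nearest multiple of $2^{-r}$. By Lemma 2 and (H1), we may assume that every positive score in $\mathcal Q\setminus\{S\}$ rounds to $1$. The sets other than $S$ with score zero do not depend on $S$. Hence each reading has a default answer that fails for at most one data set, and the proof of Lemma 1 applies.

The theorems do not bound the running time of algorithms that inspect the correlation coefficients themselves. Our data sets contain nearly dependent predictors, and we make no claim for well-conditioned ones. The bounds use one responsor, so they apply for every $m\ge1$, but we do not obtain an additional factor $m$. For fixed $k\ge4$, we leave open whether $\Omega(n^k)$ comparisons are necessary.

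## 5. CONCLUSION

The formula of conditional uncorrelation expresses the scores of all subsets through $O(n^2)$ numbers. We have shown that comparisons can exploit little of this structure. For fixed $k$, finding the best subset by comparisons takes $\Omega(n^{k-2})$ of them, even when larger subsets may be used for bounding. When $k$ grows and $k=o(n)$, it takes $\binom nk^{1-o(1)}$. For $k=3$, a deterministic method that compares subsets of at most three predictors cannot save a single comparison over the exhaustive scan.
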